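\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kp}{\varkappa}

\begin{document}

\title{Additive Dimension and the Limits of Storage Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mentzer and Montanari proposed that a model trained on $n$ images of $L$ bits each has excess error of order $n^{-\alpha}+L^{-\beta}$. With $s$ bits of storage and a single compression level, this gives error $s^{-\alpha\beta/(\alpha+\beta)}$. We ask how much can be gained by storing the data in some other way.

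We study regression with Gaussian noise. The image coefficients are independent and uniform, either on two points or on a circle. The tasks are specified by an arbitrary bounded, convex, downward closed constraint on their Fourier energies. For every such class we determine the minimax error over all codecs that jointly compress at most $s$ images into $s$ bits without seeing the labels. The answer holds up to constants depending only on the noise level. It is a bias--variance formula involving the \emph{additive dimension} of sets of frequencies.

It follows that, if the best single-level error obeys the proposed law, the optimal storage exponent lies between $\alpha\beta/(\alpha+\beta)$ and $\min\{\alpha,\beta/(\beta+2)\}$. For binary coefficients every value in this interval occurs, and two truncation levels attain it. The exponent can therefore improve by any factor below $3/2$, and by no more. Sequential codecs that do see the labels gain at most a factor logarithmic in the number of examples.
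\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A fixed amount of storage can hold a few accurate images or many coarse ones. Mentzer and Montanari \cite{MM} described this trade-off by the law
\begin{equation}\label{eq:law}
\mathsf{Err}(n,L)-\mathsf{Err}^*\approx A\,n^{-\alpha}+B\,L^{-\beta},
\end{equation}
where $n$ is the number of training images and $L$ is the number of bits per image. They fitted it on three vision tasks, and derived it for ridge regression on truncated multiscale coefficients. Optimizing \eqref{eq:law} under $nL=s$ gives an error of order $s^{-\nu_1}$, with
\[
\nu_1=\frac{\alpha\beta}{\alpha+\beta}.
\]

This calculation treats all images alike. In one experiment of \cite{MM}, varying the compression level across images gave a small consistent improvement, and the authors suggest that more refined strategies may do better. There are many candidates. A codec can mix levels, store nonlinear features, exploit its knowledge of the type of task, or encode the whole dataset as one object. This leaves three questions.
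\begin{enumerate}
\item For a given family of tasks, what is the smallest error attainable with $s$ bits?
\item Is its exponent determined by $\alpha$ and $\beta$?
\item If not, how far from $\nu_1$ can it be?
\end{enumerate}

\subsection{Summary of results}

We answer these questions in the model of Section~\ref{sec:model}. Images have independent uniform coefficients, binary or circle-valued, and labels have Gaussian noise. Tasks may be nonlinear. They range over a class defined by a bounded, convex, downward closed constraint on their Fourier energies. Examples are the balls of bounded translation-invariant kernels, and the linear model of \cite{MM} with binary coefficients. A codec sees at most $s$ images but no labels, and may share randomness with the learner.

For a finite set $\Lambda$ of frequencies, let $\dim\Lambda$ be the size of its largest subset with no nontrivial relation with coefficients in $\{-1,0,1\}$. Define the \emph{storage cost}
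\begin{equation}\label{eq:cost}
\sC(\Lambda)=\min_{\Lambda=\Lambda_1\sqcup\dots\sqcup\Lambda_J}\Big(\sum_{j=1}^J\sqrt{|\Lambda_j|\dim\Lambda_j}\Big)^2,\qquad \sC(\emptyset)=0,
\end{equation}
where the minimum is over all partitions. Let $\sB(\Lambda)$ be the largest energy that a task can have outside $\Lambda$. Our main result, Theorem~\ref{thm:main}, is that the minimax excess error at storage $s$ is
\begin{equation}\label{eq:intro}
\cR(s)\asymp\inf_\Lambda\Big\{\sB(\Lambda)+\frac{\sC(\Lambda)}{s}\Big\}.
\end{equation}
The constants depend only on the noise level, and there are no logarithmic factors. The parts $\Lambda_j$ in \eqref{eq:cost} are the compression levels of an optimal scheme. That scheme encodes each image separately, so joint encoding gains only a constant factor.

Section~\ref{sec:levels} draws the consequences for the law \eqref{eq:law}.
\begin{enumerate}
\item Suppose that the best single-level error is of order $n^{-\alpha}+L^{-\beta}$. Then any exponent $\nu$ with $\cR(s)=s^{-\nu+o(1)}$ satisfies
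\begin{equation}\label{eq:range}
\frac{\alpha\beta}{\alpha+\beta}\le\nu\le\min\Big\{\alpha,\frac{\beta}{\beta+2}\Big\}
\end{equation}
(Theorem~\ref{thm:limit}). In particular $\nu<\frac32\nu_1$.
\item Every triple $(\alpha,\beta,\nu)$ allowed by \eqref{eq:range} occurs for binary coefficients (Theorem~\ref{thm:example}). Two classes can therefore have the same scaling law in $(n,L)$ and different storage exponents. The constant $3/2$ is sharp.
\item Selecting the images from a larger pool, or encoding examples sequentially with access to their labels, gains at most a factor logarithmic in the number of examples inspected (Theorem~\ref{thm:robust}).
\end{enumerate}

\subsection{Related Work}

The closest lower bounds concern estimation of correlations between data held by two parties \cite{HS,HLPS,ST,RYA}. With one-way communication, estimating $d$ linear coefficients to squared error $\eps$ takes of order $d^2/\eps$ bits. This corresponds to the case of \eqref{eq:intro} in which the frequencies satisfy no relations, so that $\sC(\Lambda)=|\Lambda|^2$. For nonlinear tasks the features are functions of one another, and the problem is to measure how much storage they can share. Our use of the chain rule across examples follows this literature.

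Rates for distributed nonparametric regression are known for Sobolev classes on an interval \cite{ZL,ZS,YGH}, where each encoder sees a group of labeled observations. Raginsky \cite{Rag} considers compressed labels and exact inputs. Hu et al.\ \cite{Hu} show that the dual VC dimension governs the size of a representation of one input that serves a whole class of tasks. Here the budget is shared by an entire noisy training set. We know of no earlier characterization of the storage-limited error that covers a general family of task classes.

Benefits of mixing resolutions or fidelities are reported in \cite{Frehr,Set}. Wu et al.\ \cite{Wu} study when mixing data distributions improves a regression scaling law. The allocation of samples behind \eqref{eq:cost} is that of multilevel Monte Carlo \cite{Giles}. Our contribution is that no codec in our model beats it by more than a constant. The convexity assumption and the bias--variance form of the answer come from the theory for uncompressed Gaussian data \cite{DLM}.

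We borrow three tools from harmonic analysis: Chang's inequality \cite{Chang} in entropy form \cite{IMR,Lee}, Pisier's method of counting relations in a random sample of characters \cite{Pisier}, and a selection lemma of Bourgain \cite{Bourgain}. We prove the versions that we use. Fourier dimension also controls one-way protocols for XOR functions \cite{KMY}. Our encoder uses rejection sampling as in \cite{HJMR}.

\section{A stylized model}\label{sec:model}

\subsection{Set up}

An image is a sequence $x=(x^{(1)},x^{(2)},\dots)$ with the uniform law $\mu$ on the group $G=\X^{\mathbb N}$. In the \emph{binary} model $\X=\{\pm1\}$. In the \emph{analog} model $\X$ is the unit circle, that is, an interval with its ends identified.

Let $\Gamma$ be the group of finitely supported sequences $k$, with entries in $\Z/2\Z$ (binary) or $\Z$ (analog). Put $\chi_k(x)=\prod_j (x^{(j)})^{k_j}$. Let $\Gamma_+$ contain one element of each set $\{k,-k\}$, $k\neq0$. Every real function of mean zero in $L^2(\mu)$ has the form
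\[
f_\theta=\kp\sum_{k\in\Gamma_+}\Rea(\theta_k\chi_k),\qquad \theta_k=\kp\int f_\theta\,\overline{\chi_k}\,d\mu,\qquad \|f_\theta\|^2=\sum_k|\theta_k|^2 .
\]
In the binary model $\kp=1$ and $\theta$ is real. In the analog model $\kp=\sqrt2$ and $\theta$ is complex.

\begin{assumption}\label{ass}
The class of tasks is $\cF=\{f_\theta:(|\theta_k|^2)_k\in\cW\}$. Here $\cW$ is a nonempty convex set of nonnegative sequences, it is closed under decreasing entries, and $\sum_kw_k\le1$ for all $w\in\cW$.
\end{assumption}

The training images $x_i$ are independent with law $\mu$. Their labels are $y_i=f(x_i)+\eps_i$, with $f\in\cF$ and independent noise $\eps_i\sim\mathsf N(0,\tau^2)$, $\tau>0$.

A \emph{codec with storage $s$} consists of a sample size $n\le s$, a random seed $\xi$ independent of the data, and an arbitrary measurable map
\[
(x_1,\dots,x_n,\xi)\longmapsto M\in\{0,1\}^s .
\]
It may depend on $\cF$. The learner receives $M$, $\xi$ and the exact labels $y_1,\dots,y_n$. The condition $n\le s$ says that an example costs at least one bit on average. The optimal excess test error is
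\[
\cR(s)=\inf_{\text{codec, learner}}\ \sup_{f\in\cF}\ \E\|\hat f-f\|^2 .
\]
Free labels only strengthen the lower bound. The upper bound also works with labels rounded without bias to integers, which costs $O(1)$ bits per label on average.

A finite family $k_1,\dots,k_m\in\Gamma$ is \emph{dissociated} if $\sum_i\epsilon_ik_i=0$ with $\epsilon_i\in\{-1,0,1\}$ forces all $\epsilon_i=0$. The \emph{additive dimension} $\dim\Lambda$ is the largest size of a dissociated subset of $\Lambda$. It is monotone and subadditive. In the binary model it is the rank over $\mathbb F_2$.

\subsection{The optimal storage law}

With $\sC$ as in \eqref{eq:cost}, define
\[
\sB(\Lambda)=\sup_{w\in\cW}\sum_{k\notin\Lambda}w_k,\qquad
\Phi(s)=\inf_{\Lambda\subset\Gamma_+\text{ finite}}\Big\{\sB(\Lambda)+\frac{\sC(\Lambda)}{s}\Big\}.
\]

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $\tau$, such that in both models, for every class satisfying Assumption~\ref{ass} and every integer $s\ge1$,
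\[
c\,\Phi(s)\le\cR(s)\le C\,\Phi(s).
\]
The upper bound is attained by encoding each image separately.
\end{theorem}

All proofs are in Appendix~\ref{app}. The upper bound rests on the following lemma.

\begin{lemma}\label{lem:code}
Let $\Lambda\subset\Gamma_+$ be finite and nonempty. Using a shared seed, an image $x$ can be encoded in $12\dim\Lambda$ bits so that the decoder can form variables $\psi_k$ with
\[
\E[\psi_k\mid x]=\chi_k(x),\qquad|\psi_k|\le72\qquad\text{for all }k\in\Lambda .
\]
\end{lemma}

For the lower bound, we assign to each frequency an effective number of samples. Call $N:\Gamma_+\to[0,\infty)$ \emph{$S$-admissible} if $\sum_{k\in\Delta}N_k\le S$ for every dissociated $\Delta\subset\Gamma_+$.

\begin{lemma}\label{lem:info}
Suppose that a codec with storage $s$ and a learner have error at most $\rho$ on $\cF$. For each finitely supported $w\in\cW$ there is a $Cs$-admissible $N$, with $C=C(\tau)$, such that
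\[
\sum_k\big(w_k-w_k^2N_k\big)\le\rho .
\]
\end{lemma}

The difficulty is that labels carry information about the images, and a joint codec can combine this information with the stored bits. To bound the information on one coefficient, we reveal to the learner a noisy version of the rest of the task. This side information differs from one coefficient to another, and paying for it each time would exhaust the budget. We show that all of it is a function of a single variable carrying $O(s)$ bits about the images.

Two special cases illustrate the formula.

\paragraph{Kernel classes.} Let $\cF=\{f_\theta:\sum_k|\theta_k|^2/\lambda_k\le1\}$, with $\lambda_k\le1$ tending to zero. Then $\sB(\Lambda)=\max_{k\notin\Lambda}\lambda_k$, and
\[
\cR(s)\asymp\inf_{\eps>0}\Big\{\eps+\frac{\sC(\{k:\lambda_k>\eps\})}{s}\Big\}.
\]

\paragraph{Linear tasks.} Take the model of \cite{MM} with binary coefficients. Block $m$ has $q^m$ coordinates and its contribution to $\|f\|^2$ is bounded by a constant times $q^{-\beta m}$. Sets of coordinates have $\sC(\Lambda)=|\Lambda|^2$, so $\cR(s)\asymp s^{-\beta/(\beta+2)}$, in agreement with the $d^2/\eps$ rule. A single level attains this rate. A polynomial gain from several levels thus requires going beyond these linear tasks.

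\section{Optimizing the compression levels}\label{sec:levels}

\subsection{How much can be gained}

A \emph{single-level scheme} applies one map $Q:G\to\{0,1\}^L$ to $n$ training images. As in the stylized model of \cite{MM}, the learner sees the pairs $(Q(x_i),y_i)$ and predicts from the compressed test image. Let $\cR_1(n,L)$ be the minimax error on $\cF$ over all such maps and learners. Clearly $\cR(nL)\le\cR_1(n,L)$.

Put $\ell(s)=1$ in the binary model and $\ell(s)=\log(2s)$ in the analog model.

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{ass}, for every $s$ there is $L\le1+C\ell(s)\sqrt{s\,\cR(s)}$ such that $\cR_1(s,L)\le C\cR(s)$, where $C=C(\tau)$.

If moreover $\cR_1(n,L)\asymp n^{-\alpha}+L^{-\beta}$ for all $n,L\ge1$, with $\alpha,\beta>0$, then
\[
s^{-\alpha}+\big(s\,\ell(s)^2\big)^{-\beta/(\beta+2)}\lesssim\cR(s)\lesssim s^{-\alpha\beta/(\alpha+\beta)} .
\]
In particular, such a law is possible only if $\alpha\le\beta/(\beta+1)$.
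\end{theorem}

The first statement needs no power law. Whatever any codec achieves with $s$ bits, a single level achieves, up to a constant, with $O(s^{3/2}\ell(s))$ bits. For the exponents, \eqref{eq:range} gives $1/\alpha\le1/\nu$ and $1/\beta\le(1/\nu-1)/2$. Adding these yields
\[
\frac{\nu}{\nu_1}\le\frac{3-\nu}{2}<\frac32 .
\]

\subsection{Every allowed gain occurs}

\begin{theorem}\label{thm:example}
Let $\beta>0$ and $0<\alpha\le\beta/(\beta+1)$, and let $\nu$ satisfy \eqref{eq:range}. In the binary model there is a class satisfying Assumption~\ref{ass} with the following properties.
\begin{enumerate}
\item[(a)] $\cR_1(n,L)\asymp n^{-\alpha}+L^{-\beta}$ for all $n,L\ge1$. Keeping the first $L$ coefficients attains this rate.
\item[(b)] For $s\ge2$, $\cR(s)\asymp s^{-\nu}$ if $\nu<\alpha$, and $\cR(s)\asymp(s/\log s)^{-\alpha}$ if $\nu=\alpha$. Truncating each image at one of two levels attains this rate.
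\end{enumerate}
If $\nu<\alpha$, the tasks are polynomials of bounded degree.
\end{theorem}

Each task has a linear part that depends on fine details and a nonlinear part that depends on coarse ones. The former determines $\beta$ and the latter determines $\alpha$. A single level pays for high resolution on all the samples that the nonlinear part needs, while two levels avoid this.

Quadratic tasks already show the effect. For $\alpha=3/7$ and $\beta=1$, the construction gives a quadratic class on which one level has error $s^{-3/10}$ and two levels have error $s^{-1/3}$. Taking $\nu=\alpha=\beta/(\beta+2)$ gives $\nu/\nu_1=(\beta+3)/(\beta+2)$, which tends to $3/2$ as $\beta\to0$.

Table~\ref{tab} evaluates \eqref{eq:range} at the exponents fitted in \cite{MM}. This is only an illustration, since our assumptions are not known to describe those experiments.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
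\toprule
Task & $\alpha$ & $\beta$ & $\nu_1$ & $\min\{\alpha,\beta/(\beta+2)\}$\\
\midrule
Classification & 0.33 & 1.06 & 0.252 & 0.330\\
Segmentation & 0.59 & 1.6 & 0.431 & 0.444\\
Detection & 0.09 & 1.7 & 0.085 & 0.090\\
\bottomrule
\end{tabular}
\caption{The interval \eqref{eq:range} at the fitted exponents. It is wide only for classification, which is also the task where \cite{MM} found a consistent benefit from varying the level.}
\label{tab}
\end{table}

\subsection{Selecting images and using labels}

One might keep only useful images, or spend more bits on examples that the current model predicts badly. Neither changes the exponent, as long as polynomially many examples are inspected.

\begin{theorem}\label{thm:robust}
Under Assumption~\ref{ass}, each of the following procedures has worst-case error at least $c(\tau)\,\Phi(s)/\log(2n')$.
\begin{enumerate}
\item[(a)] The encoder sees $n'$ unlabeled images and a seed. It selects $n\le s$ of the images and stores $s$ bits. The learner receives these bits, the seed, and the labels of the selected images in an order chosen by the encoder.
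\item[(b)] For $i=1,\dots,n'$, the encoder stores a message $M_i$ depending on $(x_i,y_i,M_1,\dots,M_{i-1},\xi)$. For each $\xi$, the sequence $(M_1,\dots,M_{n'})$ takes at most $2^s$ values. The learner receives only this sequence and $\xi$.
\end{enumerate}
\end{theorem}

\section{Discussion}

Within our model, the pair $(\alpha,\beta)$ determines the interval \eqref{eq:range} and, for binary coefficients, nothing more about the storage exponent. The position inside the interval depends on whether the parts of the task that need many samples also need many bits. Experiments at a single level cannot reveal this. The construction in Theorem~\ref{thm:example} suggests testing two widely separated levels, with many more images at the coarse one.

Several limitations remain. The proofs use the group structure of the images, Gaussian noise, and convexity of $\cW$. They do not cover correlated coefficients or general nonconvex classes. Theorem~\ref{thm:limit} concerns the best $L$-bit map, and a particular format such as JPEG XL may have a smaller $\beta$. The analog encoder of Lemma~\ref{lem:code} is not computationally efficient. Finally, some restriction on the use of labels is needed, because an encoder that sees the whole labeled dataset can simply store a trained model.

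\appendix
\section{Omitted proofs}\label{app}

Logarithms and information quantities are in base $e$. The constants $c,C$ depend only on $\tau$ and may change between lines. When power laws are involved, the constants in $\asymp$ and $\lesssim$ may also depend on the exponents and on the constants in the assumed law.

We use Fan's minimax theorem \cite{Fan} in the following form. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is convex and lower semicontinuous on $X$ and concave on $Y$, then $\min_X\sup_YF=\sup_Y\min_XF$.

\subsection{Dissociated sets and the storage cost}

\begin{lemma}[Chang's inequality]\label{lem:chang}
For every dissociated $\Delta$ and every probability measure $\pi$ on $G$,
\[
\sum_{k\in\Delta}\Big|\int\chi_k\,d\pi\Big|^2\le2\,\KL(\pi\|\mu).
\]
\end{lemma}

\begin{proof}
Put $a_k=\int\chi_k\,d\pi$ and $g=\sum_{k\in\Delta}\Rea(\overline{a_k}\chi_k)$. Bound each factor of $e^g$ using $e^{tu}\le\cosh t+u\sinh t$ for $|u|\le1$, and expand the product. By dissociativity only the constant term survives integration, so
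\[
\int e^g\,d\mu\le\prod_k\cosh|a_k|\le\exp\Big(\frac12\sum_k|a_k|^2\Big).
\]
Now use $\sum_k|a_k|^2=\int g\,d\pi\le\KL(\pi\|\mu)+\log\int e^g\,d\mu$.
\end{proof}

The next lemma and its proof are a version of Bourgain's argument \cite{Bourgain}.

\begin{lemma}\label{lem:bourgain}
There is an absolute integer $K\ge2$ with the following property. If $\Delta_1,\dots,\Delta_J$ are dissociated and $|\Delta_j|=K^j$, then there are disjoint sets $\Delta_j'\subset\Delta_j$ with $|\Delta_j'|\ge K^j/10$ whose union is dissociated.
\end{lemma}

\begin{proof}
Write $r_j=K^j$. The \emph{value} of $u\in\Z^{\Delta_j}$ is $\sum_ku_kk\in\Gamma$. A \emph{word} on $\Delta_j$ is a vector $\epsilon\in\{-1,0,1\}^{\Delta_j}$, and its length is $|\epsilon|=\|\epsilon\|_1$. Call a nonzero word on $\Delta_j$ \emph{bad} if there are vectors $u_l\in\Z^{\Delta_l}$, $l\ne j$, with $\|u_l\|_1\le|\epsilon|r_j/r_l$, such that the values of $\epsilon$ and of the $u_l$ sum to zero.

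For positive integers $a,b$, the number of points of $\Z^a$ with $\ell_1$ norm at most $b$ is
\[
\sum_i2^i\binom ai\binom bi\le2^{a\wedge b}\binom{a+b}{a}\le\Big(4e\,\frac{a\vee b}{a\wedge b}\Big)^{a\wedge b}.
\]
Apply this with $a=r_l$ and $b=r_j^2/r_l$. If $b<1$ only the zero vector qualifies. In all cases $u_l$ has at most $(4e/t^2)^{tr_j}$ possibilities, where $t=K^{-|l-j|}$. Hence the bad words on $\Delta_j$ take at most $e^{\eta r_j}$ values, where
\[
\eta=2\sum_{i\ge1}K^{-i}\log(4eK^{2i})\to0\quad\text{as }K\to\infty .
\]
The function $\prod_{k\in\Delta_j}(1+\Rea\chi_k)$ is nonnegative and has integral one. So for every $v\in\Gamma$,
\[
\sum_{\epsilon\text{ of value }v}2^{-|\epsilon|}=\int\overline{\chi_v}\prod_{k\in\Delta_j}(1+\Rea\chi_k)\,d\mu\le1 .
\]

Keep each element of $\Delta_j$ independently with probability $1/4$. The expected number of bad words of length at least $r_j/10$ supported on kept elements is at most $e^{\eta r_j}2^{-r_j/10}$. By Chebyshev's inequality, fewer than $r_j/5$ elements are kept with probability at most $75/r_j$. For large $K$ both bounds are below $1/2$. Thus some set of at least $r_j/5$ elements supports no bad word of length $r_j/10$ or more.

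Remove from this set the support of a longest bad word on it, if there is one, and call the remainder $\Delta_j'$. Then $|\Delta_j'|\ge r_j/10$. The sum of two bad words with disjoint supports is a longer bad word, so $\Delta_j'$ supports no bad word.

Finally, suppose that words $\epsilon_j$ on $\Delta_j'$, not all zero, have values summing to zero. For the index $j$ that maximizes $|\epsilon_j|r_j$, the word $\epsilon_j$ is bad, a contradiction. This proves both disjointness and dissociativity.
\end{proof}

\begin{lemma}\label{lem:partition}
If $N$ is $S$-admissible and positive on a finite set $\Lambda$, then $\sC(\Lambda)\le11KS\sum_{k\in\Lambda}1/N_k$.
\end{lemma}

\begin{proof}
Order $\Lambda$ by decreasing $N_k$. For $j\ge0$, put $k$ in $\Lambda_j$ if the initial segment ending at $k$ has dimension in $[K^j,K^{j+1})$. This dimension grows by at most one at each step, so the nonempty parts are $\Lambda_0,\dots,\Lambda_J$ for some $J$. Also $\dim\Lambda_j\le K^{j+1}$.

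Let $t_j$ be the value of $N$ at the first element of $\Lambda_j$. The segment ending at that element contains a dissociated set $\Delta_j$ of size $K^j$, on which $N\ge t_j$. Lemma~\ref{lem:bourgain} and admissibility give $\sum_{j\ge1}t_jK^j\le10S$, and $t_0\le S$. Since $N\le t_j$ on $\Lambda_j$, Cauchy--Schwarz gives
\[
\sC(\Lambda)\le\Big(\sum_j\frac{|\Lambda_j|}{t_j}\Big)\Big(\sum_jt_jK^{j+1}\Big)\le11KS\sum_{k\in\Lambda}\frac1{N_k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dual}
Let $S\ge s$. Suppose that for each finitely supported $w\in\cW$ there is an $S$-admissible $N$ with $\sum_k(w_k-w_k^2N_k)\le\rho$. Then $\Phi(s)\le C\rho S/s$.
\end{lemma}

\begin{proof}
Let $V(u,N)=\sum_ku_k^2/(4N_k)$, with $0/0=0$ and $a/0=\infty$ for $a>0$. This function is convex and lower semicontinuous in the product topology. Let $X$ be the set of pairs $(u,N)$ such that $u\in[0,2S]^{\Gamma_+}$, $N$ is $S$-admissible, and $V(u,N)\le S$. Singletons are dissociated, so $N_k\le S$. Hence $X$ is compact and convex.

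For finitely supported $w\in\cW$, define
\[
F(u,N;w)=\sum_kw_k(1-u_k)+V(u,N).
\]
Given $w$, take $N$ from the hypothesis and $u_k=2w_kN_k$. Then $V=\sum_kw_k^2N_k\le S$, so $(u,N)\in X$, and $F=\sum_k(w_k-w_k^2N_k)\le\rho$. By the minimax theorem, a single pair $(u,N)\in X$ satisfies $F(u,N;w)\le\rho$ for all such $w$.

Let $\Lambda=\{k:u_k\ge1/2\}$. Taking $w=0$ gives $\sum_{k\in\Lambda}1/N_k\le16\rho$. In particular $\Lambda$ is finite and $N>0$ on it. Taking $w$ supported outside $\Lambda$, and using downward closure, gives $\sB(\Lambda)\le2\rho$. By Lemma~\ref{lem:partition}, $\sC(\Lambda)\le176KS\rho$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:code}}

Let $d=\dim\Lambda$, let $r\in\{d,d+1\}$ be odd, and put $H=36^r$. Fix a probability vector $\lambda$ on $\Lambda$, and let $\varphi=\sum_k\lambda_k\Rea\chi_k$.

Draw $k_1,\dots,k_{d+r}$ independently from $\lambda$. Choose a relation $\sum_i\epsilon_ik_i=0$, $\epsilon_i\in\{-1,0,1\}$, with the largest possible support. The frequencies outside its support form a dissociated family, so they are distinct and number at most $d$. Thus there is always a relation with at least $r$ nonzero terms.

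By orthogonality, the expected number of relations with a given support of size $l$ is $\int(2\varphi)^l\,d\mu$. Since $|\varphi|\le1$,
\[
1\le\sum_{l\ge r}\binom{d+r}{l}2^l\int\varphi^l\,d\mu\le9^r\int|\varphi|^r\,d\mu .
\]
The same counting formula shows that $\int\varphi^r\,d\mu\ge0$. As $r$ is odd, it follows that $\int(\varphi_+)^r\,d\mu\ge9^{-r}/2\ge18^{-r}$. Therefore
\[
\mu\{\varphi\ge1/36\}\ge18^{-r}-36^{-r}\ge1/H .
\]
The normalized indicator of this set is a probability density $h\le H$ with $\int h\varphi\,d\mu\ge1/36$.

The densities bounded by $H$ form a weakly compact convex subset of $L^2(\mu)$. By the minimax theorem, one such density works for every $\lambda$. That is, $a_k=\int h\chi_k\,d\mu$ satisfies $\Rea a_k\ge1/36$ for all $k\in\Lambda$.

The seed provides independent points $u_1,\dots,u_H$ with law $\mu$, and independent coins. The encoder accepts $u_l$ with probability $h(u_lx^{-1})/H$. It stores the first accepted index, or $0$ if there is none. This takes at most $6r\le12d$ bits. For every $x$, some point is accepted with probability $p=1-(1-1/H)^H\ge1/2$. Given this event, the selected point $u$ is such that $ux^{-1}$ has density $h$. Set $\psi_k=\chi_k(u)/(pa_k)$ on this event and $\psi_k=0$ otherwise. Then $\E[\psi_k\mid x]=\chi_k(x)$ and $|\psi_k|\le72$. \qed

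\subsection{Proof of Lemma \ref{lem:info}}

Let $\theta_k=\sqrt{w_k}\,\omega_k$, with $\omega_k$ independent and uniform on $\X$. Then $f=f_\theta$ always lies in $\cF$. Write $f_k=\kp\Rea(\theta_k\chi_k)$, $\mathbf x=(x_i)_{i\le n}$ and $\mathbf y=(y_i)_{i\le n}$.

\paragraph{Step 1: common side information.}
For $i\le n$ and $k$ in the support of $w$, let
\[
T_{0,i}=f(x_i)+g_{0,i},\qquad T_{k,i}=f_k(x_i)+g_{k,i},
\]
where all the $g$'s are independent $\mathsf N(0,\tau^2/3)$. Put $U=(M,\xi,\theta,T)$, and let $\pi_i$ be the conditional law of $x_i$ given $(U,x_{<i})$.

The pair $(\xi,\theta)$ is independent of $\mathbf x$. The chain rule gives
\[
\sum_i\E\,\KL(\pi_i\|\mu)=I(\mathbf x;U)=I(\mathbf x;M\mid\xi,\theta)+I(\mathbf x;T\mid M,\xi,\theta).
\]
The first term is at most $s\log2$. Comparing the law of $T$ with that of pure noise bounds the second by
\[
\frac{3}{2\tau^2}\sum_i\E\Big[f(x_i)^2+\sum_kf_k(x_i)^2\Big]=\frac{3n}{\tau^2}\sum_kw_k .
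\]
Since $n\le s$, we obtain
\begin{equation}\label{eq:budget}
\sum_i\E\,\KL(\pi_i\|\mu)\le Cs .
\end{equation}

\paragraph{Step 2: a scalar channel.}
Put $v=\tau^2/(3\kp^2)$, and let $h$ be a complex variable with independent $\mathsf N(0,v)$ real and imaginary parts. Fix $\sigma\in[0,1]$. For a law $\pi$ on $\X$, let $P_\pi$ be the law of $\sigma\zeta+h$, where $\zeta\sim\pi$ is independent of $h$. Let $P_0$ correspond to uniform $\pi$. Put $\cI=\{1\}$ in the binary model and $\cI=\Z\setminus\{0\}$ in the analog model. We claim that
\begin{equation}\label{eq:channel}
\KL(P_\pi\|P_0)\le C_0\,\sigma^2\sum_{m\in\cI}\frac1{m^2}\Big|\int\zeta^m\,d\pi\Big|^2,\qquad C_0=\frac{1+2v}{v^2}.
\end{equation}

Let $q(\cdot\mid z)$ be the probability density, relative to uniform measure on $\X$, proportional to $\exp(\sigma\Rea(z\overline\zeta)/v)$. Then $(dP_\pi/dP_0)(z)=\int q(\zeta\mid z)\,d\pi(\zeta)$. Expand
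\[
q(\zeta\mid z)=1+\sum_{m\in\cI}b_m(z)\zeta^m .
\]
We have $|b_m(z)|\le\sigma|z|/(v|m|)$. In the binary model this holds because $b_1=\tanh(\sigma\Rea z/v)$. In the analog model it follows by integration by parts, since the angular derivative of $q$ is at most $\sigma|z|q/v$ in absolute value.

For $\omega\in\X$ we have $b_m(\omega z)=\omega^{-m}b_m(z)$, and $P_0$ is invariant under $z\mapsto\omega z$. So the $b_m$ are orthogonal in $L^2(P_0)$, and
\[
\KL(P_\pi\|P_0)\le\chi^2(P_\pi\|P_0)=\sum_{m\in\cI}\Big|\int\zeta^m\,d\pi\Big|^2\int|b_m|^2\,dP_0 .
\]
Since $\int|z|^2\,dP_0=\sigma^2+2v\le1+2v$, this proves \eqref{eq:channel}.

\paragraph{Step 3: effective sample sizes.}
For $k\in\Gamma_+$ define
\[
N_k=2C_0\sum_{i=1}^n\sum_{m\in\cI}\frac1{m^2}\,\E\Big|\int\chi_{mk}\,d\pi_i\Big|^2 .
\]
If $\Delta$ is dissociated and $m\in\cI$, then the family $(mk)_{k\in\Delta}$ is dissociated. In the analog model this is because $\Gamma$ has no torsion. Lemma~\ref{lem:chang} and \eqref{eq:budget} now show that $N$ is $Cs$-admissible.

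\paragraph{Step 4: information on one coefficient.}
Fix $k$ with $w_k>0$, and take $\sigma=\sqrt{w_k}$. Let $Z_i=\theta_k\chi_k(x_i)+h_i$, where the $h_i$ are fresh independent copies of $h$. Define
\[
U_k=\Big(M,\ \xi,\ (\theta_l)_{l\ne k},\ (T_{0,i}-T_{k,i})_{i\le n}\Big).
\]
The term $f_k$ cancels in $T_{0,i}-T_{k,i}$, and $M$ does not depend on the labels. Hence $U_k$ is independent of $\omega_k$. Moreover,
\[
T_{0,i}-T_{k,i}+\kp\Rea Z_i=f(x_i)+\big(g_{0,i}-g_{k,i}+\kp\Rea h_i\big),
\]
and the noise in parentheses is $\mathsf N(0,\tau^2)$. We may therefore take this variable to be $y_i$, without changing the joint law of $(\theta,M,\xi,\mathbf y)$. It follows that
\begin{align*}
I(\omega_k;M,\xi,\mathbf y)&\le I(\omega_k;Z\mid U_k)
\le\E\,\KL\big(P_{Z\mid U_k,\omega_k}\,\|\,P_0^{\otimes n}\big)
\le\E\,\KL\big(P_{Z\mid U}\,\|\,P_0^{\otimes n}\big)\\
&=\sum_i\E\,\KL\big(P_{Z_i\mid U,Z_{<i}}\,\|\,P_0\big)
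\le\sum_i\E\,\KL\big(P_{Z_i\mid U,x_{<i}}\,\|\,P_0\big).
\end{align*}
The last two inequalities use convexity of $\KL$. For the first of them, $(U_k,\omega_k)$ is a function of $U$. For the second, $Z_{<i}$ is a function of $(U,x_{<i})$ and of the independent noise $h_{<i}$.

Given $(U,x_{<i})$, the variable $Z_i$ has law $P_\pi$, where $\pi$ is the law of $\omega_k\chi_k(x)$ under $x\sim\pi_i$. Since $|\omega_k|=1$, inequality \eqref{eq:channel} yields
\[
I(\omega_k;M,\xi,\mathbf y)\le w_kN_k/2 .
\]

\paragraph{Step 5: the Bayes risk.}
Apply Lemma~\ref{lem:chang}, with a single coordinate, to the posterior law of $\omega_k$. This gives $\E|\E[\omega_k\mid M,\xi,\mathbf y]|^2\le w_kN_k$. The Bayes risk for $\theta_k$ is therefore at least $w_k(1-w_kN_k)$. By Parseval's identity, the sum of these risks is at most $\rho$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The lower bound follows from Lemmas~\ref{lem:info} and~\ref{lem:dual}.

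For the upper bound, fix a finite $\Lambda$. If $\Lambda=\emptyset$ or $12\,\sC(\Lambda)\ge s$, use $\hat f=0$, whose error is at most $\sB(\emptyset)\le1$. Otherwise take an optimal partition in \eqref{eq:cost}, write $d_j=\dim\Lambda_j$, and put
\[
n_j^*=\frac{s}{12\sqrt{\sC(\Lambda)}}\sqrt{\frac{|\Lambda_j|}{d_j}} .
\]
Then $\sum_j12d_jn_j^*=s$ and $\sum_j|\Lambda_j|/n_j^*=12\,\sC(\Lambda)/s<1$. In particular $n_j^*>1$, so $n_j=\lfloor n_j^*\rfloor\ge n_j^*/2$.

For each $j$, encode $n_j$ fresh images by Lemma~\ref{lem:code} for $\Lambda_j$, with independent seeds. This uses at most $s$ bits and at most $s$ images. For $k\in\Lambda_j$, let $\hat\theta_k$ be the average of $\kp\,y\,\overline{\psi_k}$ over these images. It is unbiased and has variance at most $2\cdot72^2(1+\tau^2)/n_j$. Set $\hat\theta_k=0$ outside $\Lambda$. The error of $f_{\hat\theta}$ is at most $\sB(\Lambda)+C\,\sC(\Lambda)/s$. \qed

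\subsection{Proof of Theorem \ref{thm:limit}}

Put $\rho=\cR(s)\le1$. We may assume $\cF\ne\{0\}$, in which case $\Phi(s)>0$. By Theorem~\ref{thm:main}, some $\Lambda$ has $\sB(\Lambda)+\sC(\Lambda)/s\le C\rho$. If $\Lambda$ is empty, take $L=1$ and $\hat f=0$. Otherwise, for any partition of $\Lambda$, the inequalities $1\le\dim\Lambda_j\le|\Lambda_j|$ and subadditivity give
\[
\Big(\sum_j\sqrt{|\Lambda_j|\dim\Lambda_j}\Big)^2\ge\max\big\{|\Lambda|,(\dim\Lambda)^2\big\}.
\]
Thus $|\Lambda|\le C\rho s$ and $d:=\dim\Lambda\le C\sqrt{\rho s}$.

Let $\Delta\subset\Lambda$ be dissociated of size $d$. By maximality, every $k\in\Lambda$ is a combination of elements of $\Delta$ with coefficients in $\{-1,0,1\}$. Let $Q(x)$ record $\chi_l(x)$ for $l\in\Delta$. It does so exactly in the binary model, and by rounding on the circle to accuracy $1/(d\sqrt s)$ in the analog model. This takes $L\le Cd\,\ell(s)$ bits. Multiplying the recorded values gives functions $\tilde\chi_k$ of $Q(x)$ with $|\tilde\chi_k|=1$ and $|\tilde\chi_k-\chi_k|\le s^{-1/2}$, for all $k\in\Lambda$.

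Let $\Pi$ be conditional expectation given $Q(x)$. Comparing $f=f_\theta$ with $\kp\sum_{k\in\Lambda}\Rea(\theta_k\tilde\chi_k)$, and using $\sum_{k\in\Lambda}|\theta_k|\le\sqrt{|\Lambda|}$, we get
\[
\|f-\Pi f\|\le\sqrt{\sB(\Lambda)}+\kp\sqrt{|\Lambda|/s}\le C\sqrt\rho .
\]
For $k\in\Lambda$, let $\hat\theta_k$ be the average of $\kp\,y\,\overline{\tilde\chi_k}$ over $s$ examples, and set the other coefficients to zero. Each of these averages has squared bias and variance at most $C/s$. Hence $\E\|f_{\hat\theta}-f\|^2\le C\rho$. The predictor $\Pi f_{\hat\theta}$ is a function of $Q(x)$, and
\[
\|\Pi f_{\hat\theta}-f\|\le\|f_{\hat\theta}-f\|+\|\Pi f-f\| .
\]
This proves the first statement.

Now assume the scaling law. The first statement gives $s^{-\alpha}+L^{-\beta}\lesssim\rho$. Either $L\le2$, and then $\rho\gtrsim1$, or $L\le C\ell(s)\sqrt{\rho s}$. In both cases $\rho\gtrsim(s\,\ell(s)^2)^{-\beta/(\beta+2)}$. The upper bound follows from $\cR(nL)\le\cR_1(n,L)$ with $n=\lfloor s^{\beta/(\alpha+\beta)}\rfloor$ and $L=\lfloor s^{\alpha/(\alpha+\beta)}\rfloor$. Comparing the two bounds gives $\alpha\beta/(\alpha+\beta)\le\beta/(\beta+2)$, which is equivalent to $\alpha\le\beta/(\beta+1)$. \qed

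\subsection{Proof of Theorem \ref{thm:example}}

Put $a=1/\alpha-1$, $b=1/\beta$ and $\gamma=1/\nu-1/\alpha$. The hypotheses say that
\[
0\le\gamma\le b\le a,\qquad a+\gamma\ge2b .
\]

\paragraph{The class.}
Identify binary frequencies with finite subsets of $\mathbb N$. For $j\ge1$, let
\[
D_j=\max\{\lceil2^{\gamma j}\rceil,\lceil aj\rceil\},\qquad m_j=\lceil2^{aj}/D_j\rceil\le2^{D_j}.
\]
Then $D_j\lesssim2^{bj}$ and $m_jD_j\asymp2^{aj}$. Let $\mathcal S_j$ consist of $m_j$ distinct subsets of $\{1,\dots,D_j\}$ with the smallest possible cardinalities. Define
\[
P_j=\big\{\{i\}:i\le2^{bj}\big\},\qquad
H_j=\big\{S\cup\{i\}:S\in\mathcal S_j,\ D_j<i\le2D_j\big\},
\]
and $\Omega_j=P_j\cup H_1\cup\dots\cup H_j$. The sets $\Omega_j$ increase and have size $\asymp2^{aj}$. The set $\Omega_j$ involves only the first $O(2^{bj})$ coordinates, and $\Omega_j\setminus P_j$ involves only the first $2D_j$. Let
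\[
\cW=\Big\{w\ge0:\ \sum_kw_k\le1,\quad\sum_{k\notin\Omega_j}w_k\le2^{-j}\text{ for all }j\ge1\Big\}.
\]
Assumption~\ref{ass} holds, and $\sB(\Omega_j)\le2^{-j}$. Also,
\begin{equation}\label{eq:ball}
\text{every $w\ge0$ supported on $\Omega_j$ with $\textstyle\sum_kw_k\le2^{-j}$ lies in $\cW$.}
\end{equation}
If $\gamma>0$, then $m_j\lesssim D_j^{a/\gamma}$. So the sets in $\mathcal S_j$ have bounded size, and the tasks have bounded degree. For $(\alpha,\beta,\nu)=(3/7,1,1/3)$ we have $a=2\gamma$, hence $m_j\le D_j$, and the degree is at most two.

\paragraph{Proof of (a).}
If $\Omega_j$ involves only the first $L$ coordinates, then truncation and empirical averages give error $\lesssim2^{-j}+2^{aj}/n$. Take the largest such $j$ with $2^j\le n^\alpha$, or use $\hat f=0$ if there is none. The error is $\lesssim n^{-\alpha}+L^{-\beta}$.

For the lower bound in $L$, fix $Q$ and let $\Pi$ be conditional expectation given $Q(x)$. Take the least $j$ with $|P_j|\ge4L$, so that $2^j\asymp L^\beta$. Lemma~\ref{lem:chang}, applied to the law of $x$ given $Q(x)$, gives
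\[
\sum_{k\in P_j}\|\Pi\chi_k\|^2\le2I(x;Q(x))\le2L .
\]
So $\|\Pi\chi_k\|^2\le1/2$ for some $k\in P_j$. By \eqref{eq:ball}, $2^{-j/2}\chi_k\in\cF$. Every function of $Q(x)$ has squared distance at least $2^{-j-1}\asymp L^{-\beta}$ from this task.

For the lower bound in $n$, take the least $j\ge1$ with $2^j\ge n^\alpha$, and put
\[
\sigma^2=\min\big\{2^{-j}/|\Omega_j|,\ \tau^2/(2n)\big\}\asymp1/n .
\]
By \eqref{eq:ball}, all tasks with coefficients $\pm\sigma$ on $\Omega_j$ and zero elsewhere lie in $\cF$. Changing one sign changes the law of the uncompressed data by a divergence $2n\sigma^2/\tau^2\le1$. Assouad's lemma \cite[Theorem 2.12]{Tsy} then bounds the risk below by a constant times $|\Omega_j|\sigma^2\asymp n^{-\alpha}$.

\paragraph{Proof of (b).}
For each $S\in\mathcal S_j$, the sets $S\cup\{i\}$ in $H_j$ are linearly independent. So every $H'\subset H_j$ has $\dim H'\ge|H'|/m_j$, and therefore
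\[
\sC(H_j)\ge|H_j|^2/m_j\asymp2^{aj}D_j .
\]
By \eqref{eq:ball}, any $\Lambda$ with $\sB(\Lambda)<2^{-j}$ contains $\Omega_j$. The function $\sC$ is monotone under inclusion, as one sees by restricting a partition. Hence such a $\Lambda$ has $\sC(\Lambda)\gtrsim2^{aj}D_j$.

Let $j\ge1$ be the least index with $2^{(1+a)j}D_j\ge s$, so that $2^{(1+a)j}D_j\asymp s$. Every $\Lambda$ has either $\sB(\Lambda)\ge2^{-j}$ or $\sC(\Lambda)/s\gtrsim2^{-j}$. By Theorem~\ref{thm:main}, $\cR(s)\gtrsim2^{-j}$.

Conversely, keep the first $|P_j|$ coordinates of $\asymp2^{(1+b)j}$ images, and use them to estimate the coefficients in $P_j$. Keep the first $2D_j$ coordinates of $\asymp2^{(1+a)j}$ further images, and use them for $\Omega_j\setminus P_j$. The error is $\lesssim2^{-j}$. Since $2b\le a+\gamma$, the storage is of order
\[
2^{(1+2b)j}+2^{(1+a)j}D_j\asymp s .
\]
For large $s$, the two sample sizes can be reduced by a constant factor to fit the budget. For bounded $s$, use $\hat f=0$.

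Thus $\cR(s)\asymp2^{-j}$. If $\gamma>0$, then $s\asymp2^{j/\nu}$. If $\gamma=0$, then $s\asymp j\,2^{j/\alpha}$. These are the two stated rates. \qed

\subsection{Proof of Theorem \ref{thm:robust}}

Let $\rho$ be the worst-case error of the procedure. In both cases we verify the hypothesis of Lemma~\ref{lem:dual} with $S=Cs\log(2n')$ and with $C\rho$ in place of $\rho$.

\paragraph{Proof of (a).}
Repeat the proof of Lemma~\ref{lem:info}, with $\mathbf x$ the ordered list of selected images. The triple $(\mathbf x,M,\xi)$ is still independent of $\theta$, and only Step 1 changes. There are at most $(n')^n$ possible lists of indices. So, given $\xi$, the law of $\mathbf x$ has density at most $(n')^n$ with respect to $\mu^{\otimes n}$. Hence
\[
\sum_i\E\,\KL(\pi_i\|\mu)\le n\log n'+I(\mathbf x;M,T\mid\xi,\theta).
\]
The last term is at most $Cs$ as before, because $\E_\theta f(x)^2=\E_\theta\sum_kf_k(x)^2=\sum_kw_k$ for every fixed $x$. Thus \eqref{eq:budget} holds with $Cs\log(2n')$ on the right.

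\paragraph{Proof of (b).}
Fix a finitely supported $w\in\cW$. For $w_k>0$, draw $\theta_k$ independently from the density $w_k^{-1/2}\cos^2(\pi t/(2\sqrt{w_k}))$ on $[-\sqrt{w_k},\sqrt{w_k}]$. This density has Fisher information $\pi^2/w_k$. Set the other coefficients to zero.

Let $J_k$ be the Fisher information of the messages about $\theta_k$, averaged over $(\theta,\xi)$. The van Trees inequality \cite{GL} bounds the Bayes risk below by the reciprocal of the sum of the averaged Fisher information and that of the prior. Applying it conditionally on $\xi$ and the other coefficients, and then using Jensen's inequality, gives
\[
\rho\ge\sum_{k:\,w_k>0}\frac1{J_k+\pi^2/w_k}\ge\frac1{\pi^2}\sum_{k:\,w_k>0}\Big(w_k-w_k^2\frac{J_k}{\pi^2}\Big).
\]
Set $J_k=0$ when $w_k=0$. It remains to show that $J$ is $Cs\log(2n')$-admissible.

Write $g_i=\eps_i/\tau$ and $V_i=(M_{<i},\xi,\theta)$. Because the labels have Gaussian densities, each conditional message probability is smooth in $\theta$, and is either positive or identically zero. As in \cite{BHO}, differentiating under the integral shows that the score for $\theta_k$ is the sum of the martingale differences
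\[
\tau^{-1}\,\E\big[g_i\,\kp\Rea\chi_k(x_i)\,\big|\,V_i,M_i\big].
\]
Let $\pi_i'$ be the law of $x_i$ given $(V_i,M_i,g_i)$. Orthogonality of the differences and Jensen's inequality give
\[
J_k\le\frac2{\tau^2}\sum_i\E\Big[g_i^2\Big|\int\chi_k\,d\pi_i'\Big|^2\Big].
\]
Put $I_i(g)=I(x_i;M_i\mid V_i,\,g_i=g)$. The image $x_i$ is independent of $(V_i,g_i)$, so $\E[\KL(\pi_i'\|\mu)\mid g_i]=I_i(g_i)$. By Lemma~\ref{lem:chang}, for dissociated $\Delta$,
\[
\sum_{k\in\Delta}J_k\le\frac4{\tau^2}\sum_i\E\big[g_i^2I_i(g_i)\big].
\]
The storage constraint gives $I_i(g)\le s$ for every $g$. It also gives $\sum_i\E I_i(g_i)\le\sum_iH(M_i\mid M_{<i},\xi)\le s$. Splitting at $g_i^2=t$, we obtain
\[
\sum_i\E\big[g_i^2I_i(g_i)\big]\le ts+n's\,\E\big[g_1^2\mathbf 1\{g_1^2>t\}\big]\le ts+Cn'se^{-t/4}.
\]
The choice $t=4\log(2n')$ completes the proof. \qed

\end{document}
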